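# Optimal Locally Private Hypothesis Testing via Rényi Divergences: A Sharp Cube-Root Law for the Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outputs an $\epsilon$-locally differentially private channel needs in order to be exactly optimal for testing $P_0$ against $P_1$. The known general bound is the size of the input alphabet. For Rényi divergences, we show that the worst case over all sample spaces and all pairs is finite and is the same integer for every order $\lambda\in(0,\infty)$. This integer solves an explicit finite-dimensional problem, and it is either the integer nearest to $(\pi^2e^\epsilon)^{1/3}$ or one less. Consequently, $k$-ary randomised response can be optimal only when $e^\epsilon$ exceeds about $k^3/\pi^2$, and the private strong-converse threshold is attained by a finite mechanism even for continuous data. Over all $f$-divergences, the worst case is within two of $(2\pi^2e^\epsilon)^{1/3}$. This also bounds the message length needed for optimal testing at every finite sample size.

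## I. Introduction

In locally private binary hypothesis testing, each of $n$ users holds an independent sample, drawn from $P_0$ under the null hypothesis and from $P_1$ under the alternative. Every user passes the sample through an $\epsilon$-locally differentially private (LDP) channel, and the analyst decides from the outputs alone.

Bruno, Vandenbroucque and Esposito [1] bound the optimal Type II error of this problem on both sides in terms of

$$
D^\star_\lambda=\sup_{T\ \epsilon\text{-LDP}}D_\lambda(TP_1\|TP_0). \tag{1}
$$

Their converse uses orders $\lambda>1$, and their achievability bound uses orders $\lambda<1$. To make the latter explicit, they evaluate two channels: a binary mechanism, suited to small $\epsilon$, and $k$-ary randomised response on the whole input alphabet, suited to large $\epsilon$.

One of these channels has two outputs and the other has $k$. This suggests a question. *At a given privacy level, how many outputs can be needed to attain (1), and does the answer differ between the converse orders and the achievability orders?*

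Without privacy there is no finite answer, since separating two values of the likelihood ratio always increases $D_\lambda$. Under privacy, each extra output adds noise to all the others. We determine where the two effects balance.

### A. Contributions

- **Rényi divergences.** The worst-case number of outputs $M(\epsilon)$ does not depend on the order. We characterise it exactly and prove (Theorem 1)
$$
(\pi^2e^\epsilon)^{1/3}-\tfrac32<M(\epsilon)<(\pi^2e^\epsilon)^{1/3}+\tfrac12 .
$$
- **Randomised response.** For $k\ge3$, $k$-ary randomised response is suboptimal for every distinct pair and every order if $\pi^2e^\epsilon\le(k-\frac12)^3$. For each order it is optimal for some such pair if $\pi^2e^\epsilon\ge(k+\frac12)^3$ (Corollary 1).
- **The private threshold.** On any sample space, the phase-transition threshold conjectured in [1] is a maximum over at most $M(\epsilon)-1$ likelihood-ratio cut points (Corollary 2).
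- **Other divergences and finite samples.** Over all $f$-divergences, the leading constant increases by exactly the factor $2^{1/3}$ (Theorem 2). Thus $\frac13\epsilon\log_2e+O(1)$ bits per user suffice for the exact optimal error at every $n$ (Corollary 3).

Sections II and III cover earlier work and notation. Section IV treats Rényi divergences, Section V the phase transition, and Section VI general divergences. The proofs are in the appendices.

## II. Related Work

Kairouz, Oh and Viswanath [2] showed that on an alphabet of size $k$, every $f$-divergence is maximised by a staircase mechanism with at most $k$ outputs. They also proved that the binary mechanism is optimal for small $\epsilon$, and that randomised response maximises KL divergence for large $\epsilon$. Both ranges depend on the pair.

E. Ghazi, Nasser, Calmon and Issa [3] proved that on a finite alphabet an optimal mechanism quantises the likelihood ratio and applies randomised response to the label. They compute it in time $O(k^3)$, or $O(\ell k^2)$ under a budget of $\ell$ outputs. Their general bound on the number of outputs remains $k$. The same structure appeared earlier in label-private regression [4], and Ravi [5] studies more than two hypotheses. Our Lemma 1 is the structural result of [3], with a short proof valid on any sample space.

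Few outputs are known to preserve the private sample complexity up to constant or logarithmic factors [6], [7]. For Fisher information in the Gaussian location model, two outputs are exactly optimal when $\epsilon\le1.04$ [8]. The exponent $1/3$ is familiar from balancing resolution against noise in private scalar estimation [9], [10]. These results do not bound the number of outputs of an exact optimiser for an arbitrary pair. We know of no earlier alphabet-free bound of this kind for a Rényi divergence of finite order.

Our proofs use several classical tools: the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [11], monotone selection of minimisers [12], and the Blaschke–Santaló inequality [13]. The geometric argument for Theorem 2 is in the spirit of the cube-root bound on the number of vertices of a convex lattice polygon [14].

## III. Preliminaries and Notation

Let $P_0,P_1$ be mutually absolutely continuous probability measures on a measurable space $\mathcal X$. Put $R=dP_1/dP_0\in(0,\infty)$, and write $\mathbb E_0$ for expectation under $P_0$. Fix $\epsilon>0$ and set $c=e^\epsilon-1$.

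The class $\mathcal C_\epsilon$ consists of the channels with finitely many outputs that satisfy $T(y|x)\le e^\epsilon T(y|x')$ for all $x,x',y$. Infinite output spaces would not increase the suprema of the divergences below, because the output likelihood ratio lies in $[e^{-\epsilon},e^\epsilon]$ and can be quantised arbitrarily finely.

We write $\beta_n^{\rm LDP}(\alpha,\epsilon)$ for the infimum of the Type II error over channels $T_1,\dots,T_n\in\mathcal C_\epsilon$, applied independently, and randomised tests with Type I error at most $\alpha$.

### A. Divergences

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\int f(dP/dQ)\,dQ$ and

$$U_f(T)=D_f(TP_1\|TP_0).$$

With $f'$ the right derivative, define the supporting lines and the Bregman divergence by

$$
\ell_u(t)=f(u)+f'(u)(t-u),\qquad B(t,u)=f(t)-\ell_u(t)\ge0 .
$$

The Rényi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int(dP/dQ)^\lambda dQ$, and $D_1$ is the KL divergence. For real $\lambda$, define $f_\lambda$ by $f_\lambda''(t)=t^{\lambda-2}$ and $f_\lambda(1)=f_\lambda'(1)=0$. For $\lambda>0$, $D_\lambda$ is a strictly increasing function of $D_{f_\lambda}$, so the two have the same maximisers. Moreover,

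$$
D_{f_\lambda}(P\|Q)=D_{f_{1-\lambda}}(Q\|P). \tag{2}
$$

**Definition 1.** $M_f(\epsilon)$ is the least $m$ such that, for every $\mathcal X$ and every pair $P_0,P_1$, some channel with at most $m$ outputs maximises $U_f$ over $\mathcal C_\epsilon$. It is $\infty$ if there is no such $m$. We put $M_\lambda=M_{f_\lambda}$ and $\overline M=\sup_fM_f$.

### B. Partition Mechanisms

A measurable partition $\mathcal A=(A_1,\dots,A_m)$ defines the channel

$$T_{\mathcal A}(j|x)=\frac{1+c\,\mathbf 1_{A_j}(x)}{m+c}.$$

The partition of a $k$-point space into singletons gives $k$-ary randomised response. We call $\mathcal A$ a *threshold partition* if its cells are preimages of disjoint intervals under $R$. Write

$$
N=m+c,\qquad b_j=1+cP_0(A_j),\qquad t_j=\frac{1+cP_1(A_j)}{b_j}.
$$

Then $b_j\ge1$, $\sum_j b_j=\sum_j b_jt_j=N$, and $U_f(T_{\mathcal A})=\frac1N\sum_j b_jf(t_j)$. We also use

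$$
H(u)=\frac1N\sum_jb_jB(t_j,u)=U_f(T_{\mathcal A})-\ell_u(1). \tag{3}
$$

## IV. The Number of Outputs for Rényi Divergences

The answer is expressed through a problem about weighted points on a line.

**Definition 2.** Given weights $b_1,\dots,b_m\ge1$ and points $a_1<\dots<a_m$, put $N=\sum_j b_j$ and $\Psi(z)=\frac1N\sum_ib_i(z-a_i)^2$. The configuration is *separated* if

$$
b_j(z-a_j)^2+b_{j+1}(z-a_{j+1})^2>\Psi(z)\qquad\text{for all }j<m,\ z\in[a_j,a_{j+1}]. \tag{4}
$$

Let $N_m$ be the infimum of $N$ over separated configurations of $m$ points. In particular, $N_2=2$.

**Theorem 1.** *For every $\epsilon>0$ and every $\lambda\in(0,\infty)$,*

$$
M_\lambda(\epsilon)=M(\epsilon):=\max\{m\ge2:\ N_m<e^\epsilon+m-1\}, \tag{5}
$$

*and*

$$
(\pi^2e^\epsilon)^{1/3}-\tfrac32<M(\epsilon)<(\pi^2e^\epsilon)^{1/3}+\tfrac12. \tag{6}
$$

*The supremum in (1) is attained by a threshold partition with at most $M(\epsilon)$ cells.*

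For example, (6) gives $M(4)\in\{7,8\}$, $M(8)\in\{30,31\}$ and $M(10)\in\{59,60\}$.

The proof uses four lemmas. The first two hold for every $f$ and are proved in Appendix A.

**Lemma 1** ([3] for finite $\mathcal X$). *The supremum $V_m$ of $U_f$ over channels in $\mathcal C_\epsilon$ with at most $m$ outputs is attained by a threshold partition with at most $m$ cells, all nonempty.*

**Lemma 2.** *Let $\mathcal A'$ be obtained from $\mathcal A$ by merging cells according to a partition of the indices into groups $S_1,\dots,S_k$. Then*

$$
(k+c)\big(U_f(T_{\mathcal A'})-U_f(T_{\mathcal A})\big)=\sum_{i=1}^k\max_{u>0}\Big[(|S_i|-1)H(u)-\sum_{j\in S_i}b_jB(t_j,u)\Big]. \tag{7}
$$

Groups of size one contribute zero to (7). Call $\mathcal A$ *rigid* if merging any two of its cells strictly decreases $U_f$. By Lemma 2, this means

$$
b_iB(t_i,u)+b_jB(t_j,u)>H(u)\qquad\text{for all }i\ne j,\ u>0. \tag{8}
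$$

In particular, the $t_j$ of a rigid partition are distinct. If $V_m>V_{m-1}$, the maximiser in Lemma 1 has exactly $m$ cells and is rigid. Hence any bound on the size of rigid partitions is a bound on $M_f$.

For quadratic $f$, condition (8) implies (4). The main step transfers this implication to other generators without changing the weights.

**Lemma 3.** *Let $f$ be smooth, with $f''>0$ and $(f'')^{-2/3}$ convex. Let $b_1,\dots,b_m\ge1$ and $0<t_1<\dots<t_m$, and put $N=\sum_i b_i$ and $H(u)=\frac1N\sum_i b_iB(t_i,u)$. Suppose that*

$$b_jB(t_j,u)+b_{j+1}B(t_{j+1},u)>H(u)\qquad\text{for all }j<m,\ u\in[t_j,t_{j+1}].$$

*Then some points $a_1<\dots<a_m$ form a separated configuration with the same weights.*

Geometrically, the hypothesis on $f$ says that its graph has nonpositive affine curvature. It holds for $f_\lambda$ when $\lambda\le\frac12$, and the symmetry (2) covers all remaining orders.

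**Lemma 4.** *We have $N_3=4$, and for every $m\ge3$,*

$$
\frac{(m-\frac12)^3}{\pi^2}<N_m-m+1<\frac{(m+\frac12)^3}{\pi^2}.
$$

Appendix B proves these two lemmas, Theorem 1 and the following consequence.

**Corollary 1.** *Let $|\mathcal X|=k\ge3$ and $\lambda\in(0,\infty)$. If $\pi^2e^\epsilon\le(k-\frac12)^3$, then $k$-ary randomised response attains (1) for no pair $P_0\neq P_1$. If $\pi^2e^\epsilon\ge(k+\frac12)^3$, it attains (1) for some pair $P_0\ne P_1$.*

On an alphabet of 100 symbols, for instance, randomised response is never optimal for $\epsilon\le11.5$.

**Remark 1.** The extremal pairs in Theorem 1 depend on $\epsilon$, but cube-root growth also occurs for fixed pairs. Suppose that under $P_0$ the ratio $R$ has a bounded density supported in a compact subinterval of $(0,\infty)$. With $Y$ the channel output,

$$D_{f_\lambda}(P_1\|P_0)-U_{f_\lambda}(T)=\mathbb E_0B\big(R,\mathbb E_0[R|Y]\big)\asymp\mathbb E_0\operatorname{Var}(R|Y).$$

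This is $\Omega(m^{-2})$ for every channel with $m$ outputs. It is $O(m^{-2}+me^{-\epsilon})$ for randomised response on $m$ intervals of equal length. The optimal loss is therefore $O(e^{-2\epsilon/3})$, and every maximiser has $\Omega(e^{\epsilon/3})$ outputs.

## V. Phase Transition of the Optimal Private Error

Under the Type I constraint $e^{-nr}$, Theorem 4 of [1] leaves a gap between the achievability and strong-converse rates. Its authors conjecture that the transition occurs at $r_\star=D_1^\star$. Theorem 1 makes this quantity a finite-dimensional maximum on any sample space. The proof of the next statement is in Appendix C.

**Corollary 2.** *We have*

$$
r_\star=\max_{m\le M(\epsilon)}\ \max_{\mathcal A}\ \frac1{m+c}\sum_{j=1}^m\big(1+cP_1(A_j)\big)\log\frac{1+cP_1(A_j)}{1+cP_0(A_j)}, \tag{9}
$$

*where $\mathcal A$ ranges over threshold partitions with $m$ cells. As $n\to\infty$, $\beta_n^{\rm LDP}(e^{-nr},\epsilon)$ tends exponentially fast to $0$ if $0<r<r_\star$, and to $1$ if $r>r_\star$.*

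Locating the transition at $r_\star$ is the routine part, and it parallels Hayashi's strong converse for channel discrimination [15]. The new part is (9). It applies, for example, to Gaussian pairs, which lie outside the finite-alphabet privacy results of [1]–[3].

## VI. Comparison with Other Divergences

A generator with corners can reward finer partitions than any Rényi divergence does. The largest possible effect is a factor $2^{1/3}$ in the leading term. Both results of this section are proved in Appendix D.

**Theorem 2.** *For every $f$, a rigid partition with $m\ge3$ cells satisfies*

$$
m^3<2\pi^2(e^\epsilon+m-1). \tag{10}
$$

*Moreover, for every $\epsilon>0$,*

$$\big|\overline M(\epsilon)-(2\pi^2e^\epsilon)^{1/3}\big|<2 .$$

The dynamic program of [3] can therefore be stopped at this number of outputs. It then finds the unconstrained optimum in time $O(e^{\epsilon/3}k^2)$.

General generators also govern the exact finite-sample problem. From the viewpoint of one user, the reports of the other users determine a piecewise linear $f$.

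**Corollary 3.** *Fix $n$ and $P_0,P_1$. For any prior, the optimal Bayes error over $T_1,\dots,T_n\in\mathcal C_\epsilon$ is unchanged if every channel is limited to $\overline M(\epsilon)$ outputs. For any $\alpha$, the value $\beta_n^{\rm LDP}(\alpha,\epsilon)$ is unchanged if every channel is limited to $2\overline M(\epsilon)$ outputs.*

## VII. Conclusion

Local privacy limits the resolution that an optimal test can use. The limit is $(\pi^2e^\epsilon)^{1/3}+O(1)$ outputs for Rényi divergences and $(2\pi^2e^\epsilon)^{1/3}+O(1)$ outputs for general $f$-divergences. In the Rényi case, the exact integer is the same for the achievability orders, for KL divergence and for the strong-converse orders.

We have no closed form for $N_m$ when $m\ge4$, so the explicit estimate (6) leaves two candidates for $M(\epsilon)$. We also do not know whether the factor $2$ in Corollary 3 is needed.

## Appendix A. Proofs for Partition Mechanisms

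### A. Proof of Lemma 1

We first show that every $T\in\mathcal C_\epsilon$ is matched by a threshold partition with no more outputs. The argument is a shifted-grid rounding of the kind used for facility location on a line.

Let $V=U_f(T)$ and discard outputs that never occur. Write

$$T(y|x)=\theta_y\big(1+c\psi_y(x)\big),\qquad \theta_y=\inf_xT(y|x)>0,\qquad 0\le\psi_y\le1.$$

The number $\omega=\sum_y\theta_y\psi_y(x)$ does not depend on $x$. If $\omega=0$, then $V=0$ and one cell suffices. Otherwise put $\mu_y=\theta_y/\omega$ and $L=\sum_y\mu_y$. Then $\sum_y\mu_y\psi_y\equiv1$, $L\ge1$ and $1/\omega=L+c$.

Let $u_y=TP_1(y)/TP_0(y)$. Summing the identity $TP_0(y)f(u_y)=\mathbb E_0[T(y|X)\ell_{u_y}(R)]$ over $y$ gives

$$
cV=\sum_y\mu_y\big(\ell_{u_y}(1)-V\big)+c\,\mathbb E_0\sum_y\mu_y\psi_y(X)\,\ell_{u_y}(R). \tag{11}
$$

Divide $[0,L)$ into consecutive intervals of lengths $\mu_y$, in nondecreasing order of $u_y$. Let $u(s)=u_y$ on the interval belonging to $y$. Let $\mathcal S=(\xi+\mathbb Z)\cap[0,L)$, with $\xi$ uniform on $[0,1)$. The expectation of $\sum_{s\in\mathcal S}(\ell_{u(s)}(1)-V)$ is the first sum in (11).

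For fixed $r$, convexity makes $u\mapsto\ell_u(r)$ nondecreasing for $u\le r$ and nonincreasing for $u\ge r$. Hence, among probability densities on $[0,L)$ bounded by one, the integral of $\ell_{u(s)}(r)$ is maximised by the indicator of a unit interval. Almost surely $\mathcal S$ meets that interval in exactly one point, and this point is uniform on it. Thus, for every $x$,

$$\mathbb E_\xi\max_{s\in\mathcal S}\ell_{u(s)}(R(x))\ge\sum_y\mu_y\psi_y(x)\,\ell_{u_y}(R(x)).$$

Some realisation of $\mathcal S$ therefore satisfies

$$
cV\le\sum_{s\in\mathcal S}\big(\ell_{u(s)}(1)-V\big)+c\,\mathbb E_0\max_{s\in\mathcal S}\ell_{u(s)}(R).
$$

Assign each $x$ to the first maximising $s$. The nonempty cells form a threshold partition, and their number $k$ is at most the number of outputs of $T$. Unused points can be dropped from the sum, since $\ell_u(1)\le0\le V$. If $s_j$ is the point used by cell $j$, we obtain

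$$(k+c)V\le\sum_jb_j\ell_{u(s_j)}(t_j)\le\sum_jb_jf(t_j).$$

So this partition has value at least $V$.

For attainment, describe a threshold partition with $k\le m$ possibly empty cells by $k-1$ nested initial intervals of $(0,\infty)$. Any sequence of such partitions has a subsequence along which $k$ is constant and each initial interval is monotone under inclusion. The cell probabilities, and hence $U_f$, converge to those of the limiting partition. The supremum is therefore attained. One more application of the rounding removes any empty cells. ∎

### B. Proof of Lemma 2

The merged cell of a group $S$ has

$$b_S=\sum_{j\in S}b_j-(|S|-1),\qquad b_St_S=\sum_{j\in S}b_jt_j-(|S|-1).$$

Since $f=\max_u\ell_u$ and each $\ell_u$ is affine,

$$
b_Sf(t_S)=\max_{u>0}\Big[\sum_{j\in S}b_j\ell_u(t_j)-(|S|-1)\ell_u(1)\Big].
$$

Substitute $\ell_u(t_j)=f(t_j)-B(t_j,u)$ and (3), and sum over the groups. The terms not involving $u$ add up to $(N-m+k)U_f(T_{\mathcal A})=(k+c)U_f(T_{\mathcal A})$. This gives (7). ∎

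## Appendix B. Proofs for Rényi Divergences

### A. Proof of Lemma 3

Define

$$
\varphi(t,u)=\operatorname{sgn}(t-u)\sqrt{B(t,u)}=(t-u)\Big(\int_0^1(1-s)f''\big(u+s(t-u)\big)\,ds\Big)^{1/2}.
$$

This function is smooth, and $\partial_t\varphi>0$.

**Step 1: a monotone ratio.** We claim that

$$
t\mapsto\frac{\partial_t\varphi(t,u')}{\partial_t\varphi(t,u)}\quad\text{is nonincreasing whenever }u\le u'. \tag{12}
$$

It suffices to prove $\partial_u\partial_t\log\partial_t\varphi\le0$ for $u\neq t$. Fix $t$, and put $\kappa=f''(t)$ and $q(u)=B(u,t)$. Then $q'=f'(u)-f'(t)$ and $q''=f''(u)$. Differentiating $\partial_t\varphi=|f'(t)-f'(u)|/(2\sqrt{B(t,u)})$ gives

$$
\partial_u\partial_t\log\partial_t\varphi=f''(u)\Big[\frac{\kappa}{q'^2}-\frac{q}{2B(t,u)^2}\Big].
$$

Set $p(u)=B(t,u)/q'=u-t-q/q'$. We must show that $p^2\le q/(2\kappa)$.

Let $h=(f'')^{-2/3}$ and $J=h'q'+2h^{-1/2}$. Since $q''=h^{-3/2}$, we have $J'=h''q'$. Now $h''\ge0$, and $q'$ has the sign of $u-t$, so $J\ge J(t)=2\kappa^{1/3}$. Next,

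$$(hq'^2-2\kappa^{1/3}q)'=q'\,(J-2\kappa^{1/3}).$$

So $hq'^2-2\kappa^{1/3}q$ is minimised at $u=t$, where it vanishes. Raising the resulting inequality to the power $3/2$ gives $|q'|^3\ge\kappa^{1/2}(2q)^{3/2}q''$. Therefore

$$
0\le p'=\frac{qq''}{q'^2}\le\frac{|q'|}{2\sqrt{2\kappa q}}=\Big|\frac{d}{du}\sqrt{\frac q{2\kappa}}\Big| .
$$

Both $p$ and $q$ tend to zero as $u\to t$, and $q$ is monotone on each side of $t$. Integrating from $t$ gives $p^2\le q/(2\kappa)$, which proves (12).

**Step 2: choosing the points.** For $d$ in the simplex $\{d\in\mathbb R_{\ge0}^{m-1}:\sum_j d_j=1\}$, let $a_1=0$ and $a_{j+1}=a_j+d_j$. Put

$$
G_j(d)=\min_{z\in[a_j,a_{j+1}]}\frac{b_j(z-a_j)^2+b_{j+1}(z-a_{j+1})^2}{\Psi(z)}.
$$

Since $a_m-a_1=1$, the denominator is positive. Each $G_j$ is continuous and vanishes exactly when $d_j=0$.

The KKM lemma [11] states that closed subsets $C_j$ of a simplex have a common point if each face is covered by the sets indexed by its vertices. The sets $C_j=\{G_j=\max_iG_i\}$ meet this condition, because the maximum is attained at an index with $d_j>0$. Hence there is a $d$ with

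$$G_1=\dots=G_{m-1}=G>0.$$

All its coordinates are positive. It remains to prove that $G>1$.

**Step 3: finding a comparable gap.** Let $z_j$ attain the minimum in $G_j$. By the intermediate value theorem, choose $u_j\in[t_j,t_{j+1}]$ with

$$
\frac{-\varphi(t_j,u_j)}{\varphi(t_{j+1},u_j)-\varphi(t_j,u_j)}=\frac{z_j-a_j}{d_j}. \tag{13}
$$

For $1\le j,k<m$, put

$$s_{jk}=\frac{\varphi(t_{k+1},u_j)-\varphi(t_k,u_j)}{d_k}>0.$$

The quotient $s_{j+1,k}/s_{jk}$ is a weighted average over $[t_k,t_{k+1}]$ of the ratio in (12), with $u=u_j\le u_{j+1}=u'$. It is therefore nonincreasing in $k$.

Let $g(j)$ be the largest minimiser of $k\mapsto s_{jk}$. For $k<g(j)$,

$$\frac{s_{j+1,k}}{s_{j+1,g(j)}}\ge\frac{s_{jk}}{s_{j,g(j)}}\ge1,$$

so $g(j+1)\ge g(j)$. A nondecreasing map of $\{1,\dots,m-1\}$ into itself has a fixed point. Fix $j$ with $g(j)=j$, and put $s=s_{jj}$.

By (13), $\varphi(t_i,u_j)=s(a_i-z_j)$ for $i=j,j+1$. Since $s_{jk}\ge s$ for all $k$, summing increments outwards from this gap gives $|\varphi(t_i,u_j)|\ge s|a_i-z_j|$ for every $i$. Hence $H(u_j)\ge s^2\Psi(z_j)$, and

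$$
G=G_j\ge\frac{b_jB(t_j,u_j)+b_{j+1}B(t_{j+1},u_j)}{H(u_j)}>1. \qquad ∎
$$

### B. Proof of Lemma 4

**Three points.** Take $(a_1,a_2,a_3)=(-d_1,0,d_2)$. On the first gap, (4) reads

$$(N-1)\big[b_1(z+d_1)^2+b_2z^2\big]>b_3(d_2-z)^2 .$$

Write $d_1(d_2-z)=d_2(z+d_1)+(d_1+d_2)(-z)$ and apply Cauchy–Schwarz. Equality occurs at a point of the gap, so the condition is equivalent to

$$
(N-1)\frac{d_1^2}{b_3}>\frac{d_2^2}{b_1}+\frac{(d_1+d_2)^2}{b_2}. \tag{14}
$$

By reflection, assume $\rho:=d_1^2/b_3\le d_2^2/b_1$. Then $d_1^2,d_2^2\ge\rho$, and (14) gives $N-2>4/b_2\ge4/(N-2)$. Thus $N>4$. Conversely, equal gaps with weights $(1,N-2,1)$ satisfy (14) and its reflection for every $N>4$. So $N_3=4$, and the stated bounds hold for $m=3$.

Now let $m\ge4$. For $a_j=\tan\theta_j$ and $z=\tan\theta$, with angles in $(-\pi/2,\pi/2)$, we have

$$
\frac{b_j(z-a_j)^2}{1+z^2}=w_j\sin^2(\theta-\theta_j),\qquad w_j=\frac{b_j}{\cos^2\theta_j}. \tag{15}
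$$

**Lower bound.** Condition (4) is invariant under increasing affine maps of the line, so assume $\Psi(z)=1+z^2$. Then $\sum_j w_j=2N$.

For $j<m$ put $\Delta_j=\theta_{j+1}-\theta_j$. Evaluating (4) at the middle angle gives $(w_j+w_{j+1})\Delta_j^2>4$.

Put also $\Delta_m=(\frac\pi2+\theta_1)+(\frac\pi2-\theta_m)$, so that $\sum_{j\le m}\Delta_j=\pi$. Since $b_1,b_m\ge1$,

$$w_m+w_1\ge\big(\tfrac\pi2-\theta_m\big)^{-2}+\big(\tfrac\pi2+\theta_1\big)^{-2}\ge8\Delta_m^{-2}.$$

With $w_{m+1}=w_1$, Hölder's inequality gives

$$
4^{1/3}(m-1+2^{1/3})\le\sum_{j=1}^m\big((w_j+w_{j+1})\Delta_j^2\big)^{1/3}\le(4N)^{1/3}\pi^{2/3}.
$$

Hence $\pi^2N_m>(m+\frac14)^3$. The lower bound follows because, for $m\ge4$,

$$(m+\tfrac14)^3-(m-\tfrac12)^3=\tfrac94m^2-\tfrac9{16}m+\tfrac9{64}>\pi^2(m-1).$$

**Upper bound.** Put $\nu=m+\frac12$ and $\delta=\pi/(2\nu)\le\pi/9$. For any $w>1/(2\sin^2\delta)$, take

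$$\theta_j=(2j-m-1)\delta,\qquad b_j=w\cos^2\theta_j .$$

We have $\cos\theta_j\ge\sin(3\delta/2)\ge\frac9{2\pi}\delta>\sqrt2\sin\delta$, so $b_j>1$.

Let $\sigma=\sum_j\cos2\theta_j=\sin(2m\delta)/\sin2\delta=1/(2\cos\delta)$. Then $N=w(m+\sigma)/2$, and (15) gives

$$\frac{\Psi(z)}{1+z^2}=\frac{m-\sigma\cos2\theta}{m+\sigma}\le1.$$

On the other hand,

$$w\big[\sin^2(\theta-\theta_j)+\sin^2(\theta-\theta_{j+1})\big]\ge2w\sin^2\delta>1.$$

So the configuration is separated. Let $w$ decrease to $1/(2\sin^2\delta)$ and use $\sin^{-2}\delta<\delta^{-2}+1$. This yields

$$
N_m\le\frac{\nu}{4\sin^2\delta}+\frac1{8\cos\delta\,(1+\cos\delta)}<\frac{\nu^3}{\pi^2}+\frac\nu4+\frac18<\frac{\nu^3}{\pi^2}+m-1. \qquad ∎
$$

### C. Proof of Theorem 1

**The estimate (6).** By Lemma 4, $M=M(\epsilon)$ is finite. Since $M+1$ violates the condition in (5),

$$e^\epsilon\le N_{M+1}-M<(M+\tfrac32)^3/\pi^2 .$$

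If $M\ge3$, then $e^\epsilon>N_M-M+1>(M-\frac12)^3/\pi^2$. The inequality $e^\epsilon>(M-\frac12)^3/\pi^2$ is trivial for $M=2$. This proves (6).

**$M$ outputs suffice.** By (2), exchanging the hypotheses if necessary, we may work with a generator $f_\lambda$ where $\lambda\le\frac12$ is real. Then $(f_\lambda'')^{-2/3}=t^{2(2-\lambda)/3}$ is convex.

Take a rigid partition with $m\ge3$ cells, labelled so that the $t_j$ increase. By (8) and Lemma 3, its weights belong to a separated configuration of total weight $m+c$. Some weight exceeds one. It can be lowered slightly, since (4) is a strict inequality on compact sets. Thus $N_m<m+c$, and so $m\le M$.

It follows that $V_m=V_M$ for all $m\ge M$. Lemma 1 then supplies the maximiser.

**$M$ outputs can be necessary.** Suppose $N_m<m+c$. Choose a separated configuration of total weight less than $m+c$, and scale its weights up to total $m+c$. This leaves $\Psi$ unchanged, preserves (4), and makes every $b_j>1$. Translate the points so that $\sum_j b_ja_j=0$. For small $\eta>0$, define distributions on $\{1,\dots,m\}$ by

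$$
P_0(j)=\frac{b_j-1}c,\qquad P_1(j)=\frac{b_j-1+\eta b_ja_j}{c}. \tag{16}
$$

The partition into singletons has weights $b_j$ and ratios $t_j=1+\eta a_j$.

Let $E_j(z)=b_j(z-a_j)^2-\Psi(z)$. This function is convex and is negative at $a_j$. By (4), it is positive at the neighbouring points. Hence $E_j(z)\le0$ forces $a_{j-1}<z<a_{j+1}$, where $a_0=-\infty$ and $a_{m+1}=\infty$. So, at any $z$, at most two of the $E_j$ are nonpositive. If two are, their indices are adjacent and $z$ lies between the corresponding points.

We deduce that, for every $S$ with $|S|\ge2$ and every real $z$,

$$
\sum_{j\in S}b_j(z-a_j)^2-(|S|-1)\Psi(z)=\Psi(z)+\sum_{j\in S}E_j(z)>0. \tag{17}
$$

Indeed, if the sum has two nonpositive terms, (17) follows from (4). Otherwise, use $\Psi+E_j\ge0$ for the smallest term and note that all the other terms are positive.

For the generator $(t-1)^2$ we have $B(t_j,1+\eta z)=\eta^2(z-a_j)^2$. By (17) and Lemma 2, the singleton partition is strictly better than every coarser one for this generator.

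Write the value of a partition $\mathcal A'$ for this generator as $\eta^2Q(\mathcal A')$. The factor $Q(\mathcal A')$ does not depend on $\eta$. Taylor expansion gives

$$U_{f_\lambda}(T_{\mathcal A'})=\tfrac12\eta^2Q(\mathcal A')+o(\eta^2).$$

There are finitely many partitions, so for small $\eta$ the singleton partition is also strictly best for $f_\lambda$. By Lemma 1, it is optimal over $\mathcal C_\epsilon$, and no channel with fewer than $m$ outputs is optimal. Taking $m=M$ completes the proof. ∎

### D. Proof of Corollary 1

Reduce to $\lambda\le\frac12$ as above, and suppose that randomised response is optimal for a pair $P_0\ne P_1$. Lemma 2 gives (8) with $\ge$ in place of $>$. Since $H(u)\ge U_f(T_{\mathcal A})>0$ by (3), the $t_j$ are distinct.

Multiplying all weights by $\rho>1$ leaves $H$ unchanged and makes the inequalities strict. Lemma 3 then gives $N_k\le\rho(k+c)$. Letting $\rho\downarrow1$ and applying Lemma 4, we obtain $\pi^2e^\epsilon>(k-\frac12)^3$.

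Conversely, $\pi^2e^\epsilon\ge(k+\frac12)^3$ implies $N_k<k+c$. Randomised response is then optimal for the pair (16) with $m=k$. ∎

## Appendix C. Proof of Corollary 2

Formula (9) is Theorem 1 at $\lambda=1$.

For mutually absolutely continuous $Q_0,Q_1$, let $\beta$ be the optimal Type II error at Type I level $\alpha$. Remark 1 and Corollary 2 of [1] imply that

$$\big(\alpha\, e^{D_\lambda(Q_1\|Q_0)}\big)^{(\lambda-1)/\lambda}$$

is an upper bound on $1-\beta$ when $\lambda>1$, and on $\beta$ when $0<\lambda<1$.

Apply the first bound to an arbitrary product of private channels. Apply the second to $n$ copies of a maximiser of (1). By additivity of $D_\lambda$,

$$\exp\Big(-n\,\frac{\lambda-1}{\lambda}\,(r-D^\star_\lambda)\Big)$$

bounds $1-\beta_n^{\rm LDP}(e^{-nr},\epsilon)$ for $\lambda>1$, and bounds $\beta_n^{\rm LDP}(e^{-nr},\epsilon)$ for $\lambda<1$.

Every privatised log-likelihood ratio lies in $[-\epsilon,\epsilon]$. Hoeffding's lemma and Jensen's inequality therefore give $|D_\lambda-D_1|\le|\lambda-1|\epsilon^2/2$ for every channel. Hence $|D^\star_\lambda-r_\star|\le|\lambda-1|\epsilon^2/2$. Taking $\lambda$ close to one on the appropriate side proves both limits. ∎

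## Appendix D. Proofs for General Divergences

### A. Proof of Theorem 2

**Upper bound.** Take a rigid partition with $m\ge3$ cells. In $\mathbb R^3$, put

$$\xi_j=b_j\big(1,t_j,f(t_j)\big),\qquad Z=\frac1N\sum_j\xi_j .$$

Condition (8) at $u=t_i$ gives $b_jB(t_j,t_i)>H(t_i)$ for $j\ne i$. In particular these terms are positive, so $H(t_i)>0$. Define linear functionals

$$
\Lambda_i(z_0,z_1,z_2)=\frac{z_2-f(t_i)z_0-f'(t_i)(z_1-t_iz_0)}{H(t_i)}.
$$

They satisfy

$$
\Lambda_i(Z)=1,\qquad\Lambda_i(\xi_i)=0,\qquad\Lambda_i(\xi_j)>1\quad(j\ne i). \tag{18}
$$

So the $\xi_j$ generate a pointed three-dimensional cone $C$ with $m$ extreme rays, and $Z$ lies in its interior.

We choose a planar section of $C$ with centroid $Z$, by a standard argument. Minimise $\int_Ce^{-W(\xi)}d\xi$ over the linear functionals $W$ that are positive on $C\setminus\{0\}$ and satisfy $W(Z)=1$. This set of functionals is bounded, and the integral diverges at its boundary, so a minimiser $W$ exists. At the minimiser, $\int_C\xi e^{-W(\xi)}d\xi$ is parallel to $Z$. This vector is also a positive multiple of the centroid of the $m$-gon $K=C\cap\{W=1\}$. Hence that centroid is $Z$.

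Take $Z$ as the origin of this plane. Put $w_j=W(\xi_j)$, so that $\sum_j w_j=N$. The vertices of $K$ are $y_j=\xi_j/w_j-Z$, and we relabel them in cyclic order.

Write $\Lambda_j(Z+y)=1-\langle v_j,y\rangle$. By (18), $v_j$ lies on the edge of the polar polygon $K^\circ$ dual to $y_j$, and

$$
1-\langle v_i,y_j\rangle>1/w_j\qquad(i\ne j). \tag{19}
$$

Let $n_j$ be the vertex of $K^\circ$ with $\langle n_j,y_j\rangle=\langle n_j,y_{j+1}\rangle=1$. Let $\tau_j$ be the area of the triangle $(0,y_j,y_{j+1})$. Let $\tau_j^\circ$ be the total area of the triangles $(0,v_j,n_j)$ and $(0,n_j,v_{j+1})$. Then $\sum_j\tau_j=|K|$ and $\sum_j\tau_j^\circ=|K^\circ|$. Multiplying determinants and using (19) gives

$$
4\tau_j\tau_j^\circ=\big(1-\langle v_j,y_{j+1}\rangle\big)+\big(1-\langle v_{j+1},y_j\rangle\big)>\frac1{w_{j+1}}+\frac1{w_j}\ge\frac4{w_j+w_{j+1}}.
$$

The Blaschke–Santaló inequality [13] states that $|K||K^\circ|\le\pi^2$ for a planar convex body with centroid at the origin. Combining it with Hölder's inequality,

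$$
m<\sum_j\big(\tau_j\tau_j^\circ(w_j+w_{j+1})\big)^{1/3}\le\big(|K|\,|K^\circ|\cdot2N\big)^{1/3}\le(2\pi^2N)^{1/3}.
$$

This is (10).

Put $\zeta=(2\pi^2e^\epsilon)^{1/3}>2$. For $m\ge5$ we have $m^3-(m-2)^3=6(m-1)^2+2>2\pi^2(m-1)$, so (10) gives $m<\zeta+2$. The same bound is trivial for $m\le4$. Hence $\overline M(\epsilon)<\zeta+2$.

**Lower bound.** If $\zeta<4$, use $\overline M\ge2$. Otherwise let $m=\lfloor\zeta\rfloor-1\ge3$, and put

$$
\delta=\frac\pi{m+1},\qquad\theta_j=j\delta-\frac\pi2,\qquad w=\frac{2(m+c)}{m+1},\qquad a_j=\tan\theta_j,\qquad b_j=w\cos^2\theta_j.
$$

Then $\sum_j b_j=m+c$ and $\sum_j b_ja_j=0$. Since $m+1\le\zeta$, we have $w\ge\delta^{-2}+1>\sin^{-2}\delta$, and so $b_j>1$.

The identity $\sum_{j=0}^m\sin^2(\theta-\theta_j)=(m+1)/2$ and (15) give $\Psi(z)\le1+z^2$. Hence, for $i\neq j$,

$$
b_j(a_i-a_j)^2=w\sin^2\big((i-j)\delta\big)(1+a_i^2)>\Psi(a_i). \tag{20}
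$$

Use the pair (16). Let $f$ be the maximum of the tangents to $(t-1)^2$ at $t_1,\dots,t_m$, shifted by a constant so that $f(1)=0$. Each supporting line $\ell_u$ is one of these shifted tangents, say the one at $t_i$. Then $B(t_j,u)=\eta^2(a_i-a_j)^2$ and $H(u)=\eta^2\Psi(a_i)$.

A group $S$ contains at least $|S|-1$ indices other than $i$. By (20), every group with $|S|\ge2$ therefore contributes a negative term to (7). Lemma 1 now gives $M_f(\epsilon)\ge m>\zeta-2$. ∎

### B. Proof of Corollary 3

Fix all channels except $T_i$, and let $Q_0,Q_1$ be the laws of the other users' outputs. Give the two errors weights $\gamma_0,\gamma_1\ge0$. The least weighted error over all tests is $g(1)-U_f(T_i)$, where

$$
g(t)=\sum_z\min\{\gamma_0Q_0(z),\ \gamma_1t\,Q_1(z)\},\qquad f=g(1)-g .
$$

The function $f$ is convex. By Theorem 2 and Lemma 1, $T_i$ can be replaced by a threshold mechanism with at most $\overline M(\epsilon)$ outputs without increasing this error. Doing so for each user in turn proves the Bayesian statement.

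For the second statement, again fix all channels except $T_i$. Let $\mathcal R$ be the set of error pairs obtained from arbitrary tests when $T_i$ comes from a threshold partition with at most $\overline M(\epsilon)$ cells, empty cells allowed. This set is compact, by the subsequence argument in Lemma 1 and because the tests range over finite-dimensional cubes.

By the preceding paragraph and the separating hyperplane theorem, every error pair achievable with any $T_i$ lies in $\operatorname{conv}\mathcal R+\mathbb R_{\ge0}^2$. It is therefore coordinatewise at least some boundary point of $\operatorname{conv}\mathcal R$. In the plane, such a point is a mixture of at most two points of $\mathcal R$.

User $i$ realises this mixture by choosing between the two mechanisms with an independent coin, and reporting the coin together with the output. The resulting channel is $\epsilon$-LDP and has at most $2\overline M(\epsilon)$ outputs. Repeating the replacement for each user completes the proof. ∎
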